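# Efficiency without the axiom of choice: lower bounds for vector and set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Flores-Bazán, Hernández and Novo deduced from Zorn's lemma a series of existence theorems covering vector and set optimization. We measure, in set theory without choice, how much choice these theorems need. Let $\mathbb R^n$, $n\ge 2$, carry the componentwise order. For order-complete subsets no choice is needed, whereas the theorem for order-totally-complete subsets is equivalent to countable choice for reals. The existence of solutions under the set criterion, for upper cone-semicontinuous maps with arbitrary nonempty values on compact spaces, is equivalent to dependent choice for reals. If only the level sets are assumed closed, it is equivalent to a well-ordering of the reals together with a transfinite form of dependent choice. The results on the set criterion hold in separable normed spaces for every closed convex cone whose order is not total. In the upper cone-semicontinuous case we also show, from dependent choice for reals, that every solution is certified by countably many points of its value.

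**Keywords** Efficiency · Vector optimization · Set optimization · Domination property · Dependent choice

**Mathematics Subject Classification** 90C29 · 90C48 · 54C60 · 03E25

## 1 Introduction

The existence theory of efficient points has grown by weakening compactness. Hartley [8] worked with cone-compact sets, Corley [5] with cone-semicompact sets and Luc [13] with cone-complete sets. Flores-Bazán, Hernández and Novo [6] removed the linear structure and introduced order-total-completeness. This allowed them to treat vector optimization and Kuroiwa's set criterion [12] together, and to extend results of [1] and [9]. Their existence theorems all rest on Zorn's lemma.

Can these theorems be proved more constructively, by a definable procedure or at least by a sequence of successive improvements?

In full generality they cannot, since [6, Theorem 3.1] is Zorn's lemma itself. Poncet [16, Proposition 3.2] shows that Wallace's lemma on minimal elements of compact sets, together with the ultrafilter principle, is also equivalent to the axiom of choice. These facts concern arbitrarily large ordered sets and say nothing about problems with finitely many criteria. Exact results are known for other principles: Brunner [3] proved that Ekeland's principle is equivalent to dependent choice, and Yoshinobu [18] studies the choice needed for a maximality principle about convex sets. We know of no such result for efficient points in $\mathbb R^n$ or for the set criterion.

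Our purpose is to answer the question in that setting. We work in ZF, that is, set theory without choice. For $K=\mathbb R^n_+$, $n\geq 2$, and maps on compact Hausdorff spaces, the results are as follows. The principles on the right are defined in Sect. 2.

| Existence statement | Strength over ZF |
|---|---|
| Order-complete subsets of $\mathbb R^n$; [6, Theorems 5.1 and 5.8, Corollary 7.4] in $\mathbb R^n$ | provable |
| Order-totally-complete subsets of $\mathbb R^n$ [6, Theorem 3.1] | equivalent to $\mathrm{CC}(\mathbb R)$ |
| Set criterion, upper $K$-semicontinuous maps [6, Theorem 6.4] | equivalent to $\mathrm{DC}(\mathbb R)$ |
| Set criterion, order-lower semicontinuous maps | implies $\mathrm{DC}_{\omega_1}(\mathbb R)$, follows from $\mathrm{WO}(\mathbb R)$ |
| Set criterion in [6, Theorems 3.1, 5.1 and 5.8] | equivalent to $\mathrm{WO}(\mathbb R)+\mathrm{DC}_{\mathfrak c}(\wp(\mathbb R))$ |

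The fourth row is the only one whose exact strength we leave undetermined. The table shows that theorems with a common proof in [6] have very different content, already in the plane.

The third row is the main result. The values of an upper $K$-semicontinuous map can form an uncountable well-ordered chain, so there need not be any strictly monotone scalarization. Nevertheless, sequences of choices suffice. The proof yields a characterization that is also of interest when choice is freely used: $\bar x$ is a solution if and only if there is a countable set $\Gamma\subseteq F(\bar x)$ such that $F(\bar x)$ dominates every value of $F$ that dominates $\Gamma$.

Section 2 fixes the terminology. Section 3 treats the vector criterion for arbitrary convex cones in $\mathbb R^n$. Section 4 treats the set criterion under upper $K$-semicontinuity, and Sect. 5 under weaker continuity assumptions.

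## 2 Preliminaries and basic definitions

All statements are proved in ZF unless a further axiom is named.

Let $\preccurlyeq$ be a reflexive and transitive relation on a set $E$, and let $\emptyset\ne A\subseteq E$. As in [6], we put $L_y\doteq\{z\in E: z\preccurlyeq y\}$ and $A_y\doteq A\cap L_y$. A point $a\in A$ is *efficient*, written $a\in\operatorname{Min}A$, if $a\preccurlyeq b$ for all $b\in A_a$. The set $A$ has the *domination property* if $A_a$ meets $\operatorname{Min}A$ for every $a\in A$. We say that $b$ is *strictly below* $a$ if $b\preccurlyeq a$ and $a\not\preccurlyeq b$. A nonempty set is *directed* if any two of its points have a lower bound in it.

The covering conditions of [6] can be stated as follows. The set $A$ is

- *order-totally-complete* if every chain in $A$ has a lower bound in $A$;
- *order-complete* if every directed subset of $A$ has a lower bound in $A$;
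- *order-s-semicompact* if a set $D\subseteq E$ has a lower bound in $A$ whenever all its finite subsets do.

Each property implies the preceding one and passes to the sections $A_a$, $a\in A$. Moreover, $\operatorname{Min}A_a\subseteq\operatorname{Min}A$.

Throughout, $X$ is a nonempty Hausdorff space, and compactness refers to open covers. A map $f:X\to E$ is *level-closed* if $f^{-1}(L_y)$ is closed for each $y\in f(X)$. This is the hypothesis of [6, Theorem 5.1]. The map is *decreasingly lower bounded* [6, Definition 5.5] if $f(x_0)\preccurlyeq f(x_\alpha)$ for all $\alpha$, whenever $x_\alpha\to x_0$ and the net $(f(x_\alpha))$ is decreasing. Level-closed maps clearly have this property.

The next lemma is [6, Theorem 5.8(a)]. We need a proof that does not choose preimages.

**Lemma 2.1** *If $X$ is compact and $f$ is decreasingly lower bounded, then $f(X)$ is order-complete.*

*Proof* Let $D\subseteq f(X)$ be directed. By compactness, some $x_0$ lies in the closure of $f^{-1}(D\cap L_d)$ for every $d\in D$. Consider the pairs $(U,x)$ where $U$ is an open neighborhood of $x_0$ and $x\in U\cap f^{-1}(D)$. Declare $(U',x')$ later than $(U,x)$ if $U'\subseteq U$ and $f(x')\preccurlyeq f(x)$. By the choice of $x_0$, any two pairs have a common later pair. The net $(U,x)\mapsto x$ converges to $x_0$, and its image is decreasing with range $D$. Hence $f(x_0)$ is a lower bound of $D$. □

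In the sequel $Y$ is a separable real normed space with a countable base $(U_m)$, and $K\subseteq Y$ is a convex cone containing $0$. We write $y\preccurlyeq z$ if $z-y\in K$. On the family $\wp_0(Y)$ of nonempty subsets of $Y$ we use the relation
$$A\preccurlyeq^l B\iff B\subseteq A+K .$$
An *$l$-solution* for $F:X\to\wp_0(Y)$ is a point $\bar x$ such that $F(\bar x)$ is efficient in $\{F(x):x\in X\}$ for $\preccurlyeq^l$. For such maps, level-closedness and decreasing lower boundedness refer to $\preccurlyeq^l$.

We put $F(X)\doteq\bigcup_xF(x)$ and $F^-(C)\doteq\{x:F(x)\cap C\neq\emptyset\}$. The map $F$ is *order-lower semicontinuous* if $F^-(y-K)$ is closed for all $y\in Y$. It is *upper $K$-semicontinuous* if, for each $x_0$ and each open $V\supseteq F(x_0)$, we have $F(x)\subseteq V+K$ for all $x$ near $x_0$.

**Lemma 2.2** *If $K$ is closed and $F$ is upper $K$-semicontinuous, then $F^-(C-K)$ is closed for every compact $C\subseteq Y$.*

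*Proof* The set $V=Y\setminus(C-K)$ is open and $V+K=V$. Therefore $\{x:F(x)\subseteq V\}$ is open. □

Since $\{x:F(x)\preccurlyeq^lB\}=\bigcap_{y\in B}F^-(y-K)$, for closed $K$ we have
$$\text{upper }K\text{-semicontinuous}\Rightarrow\text{order-lower semicontinuous}\Rightarrow\text{level-closed}.$$

Our examples for the set criterion take their values in a segment.

**Lemma 2.3** *Let $v\in Y\setminus(K\cup(-K))$, let $S:X\to\wp_0([0,1])$, and put $F(x)=S(x)v\doteq\{rv:r\in S(x)\}$.*

(a) *$F(x')\preccurlyeq^lF(x)$ if and only if $S(x)\subseteq S(x')$.*

(b) *If every $S(x)$ contains $\mathbb Q\cap[0,1]$ and every set $\{x:r\in S(x)\}$ is closed, then $F$ is order-lower semicontinuous.*

*Proof* Part (a) holds because $(r-r')v\in K$ only if $r=r'$. For (b), the set $\{r\in[0,1]:rv\in y-K\}$ is convex. If it has two points, it contains a rational, and $F^-(y-K)=X$. Otherwise $F^-(y-K)$ is empty or of the form $\{x:r\in S(x)\}$. □

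We now define the choice principles; see [10,11] for background. Let $W$ be a nonempty set, $\kappa$ a limit ordinal, and $W^{<\kappa}$ the set of sequences in $W$ of length less than $\kappa$. A *rule* is a map $N:W^{<\kappa}\to\wp_0(W)$. A sequence $s$ *follows* $N$ if $s(\xi)\in N(s|\xi)$ for all $\xi$ in its domain.

- $\mathrm{CC}(\mathbb R)$: every sequence of nonempty sets of reals has a choice function.
- $\mathrm{DC}_\kappa(W)$: every rule is followed by a sequence of length $\kappa$. We write $\mathrm{DC}(\mathbb R)$ for $\mathrm{DC}_\omega(\mathbb R)$.
- $\mathrm{WO}(\mathbb R)$: the reals can be well ordered. In this case $\mathfrak c$ denotes the least ordinal equinumerous with $\mathbb R$.

The base $(U_m)$ provides injections into $\mathbb R$ of $Y$, of $Y^{\mathbb N}$ and of the family of closed subsets of $Y$. So $\mathrm{CC}(\mathbb R)$ and $\mathrm{DC}(\mathbb R)$ apply to these objects too.

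If ZF is consistent, it does not prove $\mathrm{CC}(\mathbb R)$ [11], and $\mathrm{CC}(\mathbb R)$ does not imply $\mathrm{DC}(\mathbb R)$ [7]. Both $\mathrm{WO}(\mathbb R)$ and $\mathrm{DC}_{\omega_1}(\mathbb R)$ give an injection of $\omega_1$ into $\mathbb R$. There is no such injection in Solovay's model [17], which is built from an inaccessible cardinal and satisfies the full axiom of dependent choice.

## 3 Efficiency in finite dimensions: the vector criterion case

In this section $K$ is any convex cone in $\mathbb R^n$, not necessarily closed or pointed. When efficient points are absent, ZF may be unable to produce a decreasing sequence of points. It can, however, produce a decreasing sequence of sets. The first half of the proof is a dimension reduction of the kind familiar from Hartley's theorem [8].

**Proposition 3.1** *Let $\emptyset\neq A\subseteq\mathbb R^n$ and $\operatorname{Min}A=\emptyset$. There is a sequence $(B_j)$ of nonempty subsets of $A$ such that*

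(a) *every point of $B_{j+1}$ is strictly below every point of $B_j$;*

(b) *$\bigcup_jB_j$ has no lower bound in $A$.*

*Proof* Take $a\in A$ for which the affine hull $V$ of $A_a$ has least dimension. After a translation, $a=0$ and $V$ is a subspace. By minimality,
$$\operatorname{aff}A_b=V\qquad\forall\,b\in A_a. \tag{1}$$
The cone $K_0\doteq K\cap V$ contains $-A_a$, so its interior $\operatorname{int}K_0$ in $V$ is nonempty. Since $a$ is not efficient, $K_0\ne V$, and thus $0\notin\operatorname{int}K_0$.

For $b,c\in V$ write $c\ll b$ if $b-c\in\operatorname{int}K_0$. This relation is irreflexive and transitive, and it persists when $c$ is lowered or $b$ is raised within $V$. In particular, $c\ll b$ implies that $c$ is strictly below $b$. We claim that
$$\forall\,b\in A_a\ \ \exists\,c\in A_a:\quad c\ll b. \tag{2}$$

Suppose that (2) fails at $b$. For $c\in A_b$ put
$$\Phi(c)\doteq\{\varphi\in V^*:\ \varphi\geq0\text{ on }K_0,\ \varphi(b-c)=0\}.$$
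As $b-c$ is a boundary point of $K_0$, the set $\Phi(c)$ contains a nonzero functional. (Separation in finite dimensions needs no choice.) If $c'\in A_c$, then $\Phi(c')\subseteq\Phi(c)$, because $b-c'=(b-c)+(c-c')$. Take $c\in A_b$ for which $\operatorname{span}\Phi(c)$ has least dimension, and let $0\neq\varphi\in\Phi(c)$. For every $c'\in A_c$ we get $\varphi\in\operatorname{span}\Phi(c')$, so $\varphi(c')=\varphi(b)$. Thus $A_c$ lies in a hyperplane of $V$, contrary to (1). This proves (2).

Fix a dense sequence $(q_k)$ in $V$. Let $Q$ be the set of those $q_k$ for which $b\ll q_k$ for some $b\in A_a$. When $c\ll b$, the set $\{y\in V:c\ll y\ll b\}$ is open and contains $(b+c)/2$. So (2) gives
$$\forall\,b\in A_a\ \ \exists\,p\in Q:\quad p\ll b. \tag{3}$$
For $p,q\in Q$ write $p\lhd q$ if $p\ll b\ll q$ for some $b\in A_a$. By (3), $Q$ is nonempty, and for each $q\in Q$ there is $p\in Q$ with $p\lhd q$.

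Let $r_0$ be the first term of $(q_k)$ that lies in $Q$. Put $r_{j+1}=q_j$ if $q_j\in Q$ and $q_j\lhd r_j$. Otherwise let $r_{j+1}$ be the first term $p\in Q$ with $p\lhd r_j$. The sets
$$B_j\doteq\{b\in A_a:\ r_{j+1}\ll b\ll r_j\}$$
are nonempty and satisfy (a).

Suppose that $b\in A$ is a lower bound of their union. Then $b\in A_a$ and $b\ll r_j$ for all $j$. By (3) there is $k$ with $q_k\in Q$ and $q_k\ll b$. Hence $q_k\lhd r_k$, so $r_{k+1}=q_k$. This gives $b\ll r_{k+1}\ll b$, a contradiction. □

The union of the $B_j$ is directed. Applying the proposition to sections, we obtain Luc's existence theorem for strongly cone-complete sets [13, Chapter 2] in $\mathbb R^n$ without any choice.

**Theorem 3.2** *Every nonempty order-complete subset of $\mathbb R^n$ has the domination property.*

The domination statements of [6, Theorems 5.1 and 5.8, Corollary 7.4] follow in $\mathbb R^n$.

**Corollary 3.3** *Let $X$ be compact.*

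(a) *If $f:X\to\mathbb R^n$ is decreasingly lower bounded, then $f(X)$ has the domination property.*

(b) *Let $F:X\to\wp_0(\mathbb R^n)$ be order-lower semicontinuous. If $F(x)\cap L_y$ is empty or order-s-semicompact for all $x\in X$ and $y\in F(X)$, then $F(X)$ has the domination property.*

*Proof* For (a), use Lemma 2.1. For (b), let $D\subseteq F(X)$ be directed and let $d_0\in D$. The closed sets $F^-(L_d)$, $d\in D$, have the finite intersection property, so they share a point $x$. Every finite subset of $D$ then has a lower bound in $F(x)\cap L_{d_0}$, and hence so does $D$. Thus $F(X)$ is order-complete. □

The passage from directed sets to chains made in [6] does require choice.

**Theorem 3.4** *Suppose that $K\cup(-K)\neq K-K$. The following assertions are equivalent:*

(a) *$\mathrm{CC}(\mathbb R)$;*

(b) *every nonempty order-totally-complete subset of $\mathbb R^n$ has an efficient point.*

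*If instead $K\cup(-K)=K-K$, then* (b) *holds in ZF.*

*Proof* (a) ⟹ (b): If $\operatorname{Min}A=\emptyset$, choose $b_j\in B_j$ in Proposition 3.1. These points form a chain. A lower bound of this chain is a lower bound of every $B_j$, so there is none in $A$.

(b) ⟹ (a): Let $V=K-K$ and $v\in V\setminus(K\cup(-K))$. The interior of $K$ in $V$ is nonempty and disjoint from $-K$. Take $e$ such that $e+sv$ lies in this interior for all $|s|\le1$.

Let $(M_j)$ be a sequence of nonempty sets of reals. Fix an injection of $\mathbb R^{<\omega}$ into $[0,1]$, and let $P_j$ be the image of $M_0\times\dots\times M_j$. Put
$$A^j\doteq\{rv-je:r\in P_j\},\qquad A\doteq\bigcup_jA^j .$$
Distinct points of $A^j$ are incomparable, and each point of $A^{j+1}$ is strictly below each point of $A^j$. So $\operatorname{Min}A=\emptyset$, and by (b) some chain $D\subseteq A$ has no lower bound in $A$.

This chain is infinite and has at most one point in each $A^j$. Given $i$, let $j\geq i$ be least with $D\cap A^j\neq\emptyset$. The point of $D\cap A^j$ codes a tuple whose $i$th entry belongs to $M_i$. This defines a choice function.

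Finally, if $K\cup(-K)=K-K$, then each section $A_a$ is a chain, and any lower bound of it in $A$ is efficient. □

## 4 Characterizing solutions: the set criterion case

From now on $K$ is a closed convex cone in the separable normed space $Y$. Given $F:X\to\wp_0(Y)$ and $\Gamma\subseteq Y$, put
$$G(x)\doteq F(x)+K,\qquad Z(\Gamma)\doteq\{x\in X:\Gamma\subseteq G(x)\},\qquad H(\Gamma)\doteq\bigcup_{x\in Z(\Gamma)}G(x).$$
One may think of $\Gamma$ as a list of goals. Then $Z(\Gamma)$ consists of the decisions that attain all of them, and $H(\Gamma)$ of the goals that can still be added to the list. Both sets shrink as $\Gamma$ grows. If $F$ is order-lower semicontinuous, then $Z(\Gamma)$ is closed.

The next lemma shows that $H$ stops shrinking at a countable list. Its first step stabilizes a closed set, in the manner of Brézis and Browder [2]. The second step tests upper semicontinuity on a convergent sequence, a device that goes back to Choquet [4].

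**Lemma 4.1** *Assume $\mathrm{DC}(\mathbb R)$. Let $X$ be compact, let $F$ be upper $K$-semicontinuous, and let $P\subseteq Y$ meet $F(X)$. Call $\Gamma$ admissible if it is a nonempty countable subset of $P$ with $Z(\Gamma)\neq\emptyset$. Then there is an admissible $\Gamma^*$ such that*
$$H(\Gamma)=H(\Gamma^*)\quad\text{for every admissible }\Gamma\supseteq\Gamma^*. \tag{4}$$

*Proof* Admissible sets will always be chosen together with an enumeration, so that $\mathrm{DC}(\mathbb R)$ applies. For admissible $\Gamma$ let
$$R(\Gamma)\doteq\bigcup\{H(\Gamma)\setminus H(\Gamma'):\ \Gamma'\supseteq\Gamma\text{ is admissible}\}.$$
Then $\Gamma\subseteq\Gamma'$ implies $R(\Gamma')\subseteq R(\Gamma)$. We must find $\Gamma^*$ with $R(\Gamma^*)=\emptyset$.

Choose admissible sets $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ so that $R(\Gamma_{m+1})\cap U_m=\emptyset$ whenever some admissible $\Gamma\supseteq\Gamma_m$ satisfies $R(\Gamma)\cap U_m=\emptyset$. Their union $\Gamma^*$ is countable, because the enumerations have been chosen. It is admissible by compactness.

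If $\Gamma\supseteq\Gamma^*$ is admissible and $R(\Gamma)$ misses $U_m$, then $R(\Gamma_{m+1})$ misses $U_m$, and so does $R(\Gamma^*)$. Therefore
$$R(\Gamma^*)\subseteq\operatorname{cl}R(\Gamma)\quad\text{for every admissible }\Gamma\supseteq\Gamma^*. \tag{5}$$

Suppose that $q\in R(\Gamma^*)$. Take an admissible $\Delta_0\supseteq\Gamma^*$ with $q\notin H(\Delta_0)$. By (5), $q$ belongs to $\operatorname{cl}R(\Delta)$ for every admissible $\Delta\supseteq\Delta_0$. We can thus choose successively points $q_j$ and admissible sets $\Delta_{j+1}\supseteq\Delta_j$ with
$$\|q_j-q\|<2^{-j},\qquad q_j\in H(\Delta_j)\setminus H(\Delta_{j+1}).$$

The set $C=\{q,q_0,q_1,\dots\}$ is compact, so $F^-(C-K)$ is closed by Lemma 2.2. It meets each of the decreasing closed sets $Z(\Delta_j)$, since $q_j\in H(\Delta_j)$. By compactness there is
$$x\in F^-(C-K)\cap\bigcap_jZ(\Delta_j).$$
Then $G(x)$ meets $C$. But $G(x)\subseteq\bigcap_jH(\Delta_j)$, and this intersection is disjoint from $C$, a contradiction. □

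Part (a) below is the existence and domination statement of [6, Theorem 6.4], obtained without Zorn's lemma. Part (b) characterizes all solutions. Nothing is assumed about the values of $F$ beyond nonemptiness.

**Theorem 4.2** *Assume $\mathrm{DC}(\mathbb R)$. Let $X$ be compact and let $F:X\to\wp_0(Y)$ be upper $K$-semicontinuous.*

(a) *For every $x_0\in X$ there is an $l$-solution $\bar x$ with $F(\bar x)\preccurlyeq^lF(x_0)$.*

(b) *A point $\bar x$ is an $l$-solution if and only if there is a nonempty countable $\Gamma\subseteq F(\bar x)$ such that, for all $x\in X$,*
$$F(x)\preccurlyeq^l\Gamma\ \Longrightarrow\ F(\bar x)\preccurlyeq^lF(x). \tag{6}$$

*Proof* (a): The set $Z(F(x_0))$ is compact and nonempty. An $l$-solution for the restriction of $F$ to it is an $l$-solution for $F$ that dominates $F(x_0)$. So it suffices to prove existence.

Apply Lemma 4.1 with $P=Y$. If $\Gamma\supseteq\Gamma^*$ is admissible and $q\in H(\Gamma^*)$, then $\Gamma\cup\{q\}$ is admissible by (4). By induction, $Z(\Gamma^*\cup\Phi)\ne\emptyset$ for all finite $\Phi\subseteq H(\Gamma^*)$. Compactness gives $\bar x\in Z(\Gamma^*)$ with $G(\bar x)\supseteq H(\Gamma^*)$. If $F(x)\preccurlyeq^lF(\bar x)$, then $x\in Z(\Gamma^*)$, whence $G(x)\subseteq H(\Gamma^*)\subseteq G(\bar x)$. Thus $\bar x$ is an $l$-solution.

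(b): Sufficiency is immediate, since $F(x)\preccurlyeq^lF(\bar x)$ implies $F(x)\preccurlyeq^l\Gamma$.

Conversely, let $\bar x$ be an $l$-solution and apply Lemma 4.1 with $P=F(\bar x)$. Every nonempty countable subset of $P$ is now admissible. Let $q\in H(\Gamma^*)$. By (4), $Z(\Phi\cup\{q\})\neq\emptyset$ for all finite $\Phi\subseteq F(\bar x)$. Compactness gives $x$ with $F(\bar x)\cup\{q\}\subseteq G(x)$. As $\bar x$ is an $l$-solution, $G(x)\subseteq G(\bar x)$, so $q\in G(\bar x)$. Hence $H(\Gamma^*)\subseteq G(\bar x)$, which is (6) for $\Gamma=\Gamma^*$. □

Two $l$-solutions that satisfy (b) with the same $\Gamma$ have the same set $F(\bar x)+K$. Under the axiom of choice there are therefore at most $\mathfrak c$ such sets, however large $X$ is. The next example shows that neither the conclusion nor the hypothesis of (b) admits the obvious improvement.

**Example 4.3** Assume the axiom of choice, and let $v\notin K\cup(-K)$.

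(a) Take distinct numbers $r_\xi\in[0,1]$, $\xi\le\omega_1$. On the ordinal interval $X=[0,\omega_1]$ put $F(\alpha)=\{r_\xi v:\xi\le\alpha\}$. This map is upper $K$-semicontinuous, because $[0,\alpha]$ is a neighborhood of $\alpha$. Its only $l$-solution is $\omega_1$. Since $\mathbb R$ contains no strictly monotone $\omega_1$-sequence, no real function is strictly monotone on the values of $F$.

All of this remains true if the point $r_{\omega_1}v$ is deleted from $F(\omega_1)$. Every countable subset of $F(\omega_1)$ then lies in some $F(\alpha)$ with $\alpha<\omega_1$. So in (6) one cannot also conclude that $F(x)\preccurlyeq^lF(\bar x)$.

(b) Let $X=\{0,1\}^{\mathbb R}$, and let $\theta$ be an injection of $\mathbb R\times\{0,1\}$ into $[0,1]\setminus\mathbb Q$. Put $F(x)=S(x)v$, where
$$S(x)=(\mathbb Q\cap[0,1])\cup\{\theta(r,x(r)):r\in\mathbb R\}.$$
By Lemma 2.3, $F$ is order-lower semicontinuous and its $2^{\mathfrak c}$ values are pairwise incomparable. Every point is an $l$-solution. None satisfies (6), since a countable $\Gamma$ fixes only countably many coordinates.

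We now prove that the amount of choice used in Theorem 4.2(a) cannot be reduced. Here *continuous* means both upper and lower semicontinuous in the usual sense, without reference to $K$.

**Theorem 4.4** *Suppose that $K\cup(-K)\neq Y$. The following assertions are equivalent:*

(a) *$\mathrm{DC}(\mathbb R)$;*

(b) *every upper $K$-semicontinuous map from a compact space into $\wp_0(Y)$ has an $l$-solution;*

(c) *every continuous map $F:[0,1]\to\wp_0(Y)$ has an $l$-solution;*

(d) *every nonempty order-totally-complete family of sets $A\in\wp_0(Y)$ with $A+K$ closed has an efficient member for $\preccurlyeq^l$;*

(e) *every level-closed map $F:[0,1]\to\wp_0(Y)$ with finite values has an $l$-solution.*

*Proof* (a) ⟹ (b) is Theorem 4.2, (b) ⟹ (c) is immediate, and (d) ⟹ (e) follows from Lemma 2.1.

(a) ⟹ (d): Replacing each $A$ by $A+K$, we obtain a family of closed sets ordered by reverse inclusion. Choose members $A_0\subseteq A_1\subseteq\cdots$ so that $A_{m+1}$ meets $U_m$ whenever some member containing $A_m$ does. Some member $A$ contains all the $A_m$. If a member $A'$ contains $A$, then every $U_m$ that meets $A'$ also meets $A$. Hence $A'\subseteq\operatorname{cl}A=A$.

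It remains to show that (c) and (e) both fail when (a) fails. Let $W=\{0,1\}^{\mathbb N}$, which is equinumerous with $\mathbb R$, and let $N$ be a rule on $W^{<\omega}$ that no infinite sequence follows. By rearranging binary digits, identify $W^{\mathbb N}$ homeomorphically with the ternary Cantor set $\Sigma\subseteq[0,1]$. In the same way, for $m\geq1$, let $e_m$ be an explicit homeomorphism of $W^m$ onto the ternary Cantor set of the interval $J_m=[4^{-m},2\cdot4^{-m}]$. These intervals are pairwise disjoint. Put
$$B\doteq[0,1]\setminus\{e_m(t):\ m\ge1,\ t\in W^m\text{ follows }N\}.$$
Then $B$ contains $0$ and is dense in $[0,1]$. Define
$$S(x)\doteq\begin{cases}B\cup\{e_m(x|m):m\geq1\}&\text{if }x\in\Sigma,\\ B&\text{if }x\in[0,1]\setminus\Sigma.\end{cases}$$

All values of $S$ are dense in $[0,1]$, so $S$ is lower semicontinuous. Outside $\Sigma$ it is locally constant. Let $x\in\Sigma$ and let $V\supseteq S(x)$ be open. Since $0\in V$, the set $V$ contains all but finitely many $J_m$. For each remaining $m$, the map $x'\mapsto e_m(x'|m)$ is continuous on $\Sigma$. Hence $S(x')\subseteq V$ for all $x'\in[0,1]$ near $x$, and $S$ is continuous.

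For $x\in\Sigma$ let $t(x)$ be the longest initial segment of $x$ that follows $N$. It exists and is finite by the choice of $N$. For $x\notin\Sigma$ let $t(x)$ be the empty sequence. Then $S(x)\setminus B$ consists exactly of the codes $e_m(t(x)|m)$ of the nonempty initial segments of $t(x)$. Consequently,
$$S(x)\subseteq S(x')\iff t(x')\text{ extends }t(x). \tag{7}$$
Given $x$, take $w\in N(t(x))$, and let $x'\in\Sigma$ be $t(x)$ followed by $w,w,\dots$. Then $S(x)\subsetneq S(x')$.

Fix $v\notin K\cup(-K)$. By Lemma 2.3(a), the continuous map $F(x)=S(x)v$ has no $l$-solution, so (c) fails. The map
$$F_0(x)=\big(\{0\}\cup(S(x)\setminus B)\big)v$$
has finite values and has no $l$-solution either. By (7), its level set at $x$ is $[0,1]$ if $t(x)$ is empty, and is $\{x'\in\Sigma:x'\text{ extends }t(x)\}$ otherwise. These sets are closed, so (e) fails. □

If $K\cup(-K)=Y$, then $\preccurlyeq^l$ is total. The level sets then form a chain, and (b) follows from compactness alone. So the assumption on $K$ excludes only the trivial case.

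**Remark 4.5** For $K=\mathbb R^2_+$, the values in (c) may be required to be bounded and convex. Map $[0,1]$ homeomorphically onto an arc of the unit circle in the open negative quadrant, and let $F(x)$ be the union of the open unit disc and the image of $S(x)$. Each point of the arc is efficient in the closed disc, so the argument is unchanged.

**Remark 4.6** In $\mathbb R^n$, the strength of (b) comes from non-closed values: if all $G(x)$ are closed, no choice is needed. Enumerate the closed rational balls as $(C_m)$. Put $Z_0=X$, and let $Z_{m+1}=Z_m\cap F^-(C_m-K)$ if this set is nonempty, and $Z_{m+1}=Z_m$ otherwise. Take $\bar x\in\bigcap_m Z_m$. If $G(x)\supseteq G(\bar x)$, then $x\in\bigcap_m Z_m$, so every $C_m$ that meets $G(x)$ meets $G(\bar x)$. Thus $G(x)=G(\bar x)$.

**Remark 4.7** Finite dimension is essential in Theorem 3.2: the same statement for $\ell^2$ with its positive cone implies $\mathrm{DC}(\mathbb R)$. Let $N$ be as in the proof above, and identify $\mathbb N\times\mathbb N\times\{0,1\}$ with $\mathbb N$. To each finite sequence $t=(t_i)$ that follows $N$, assign the vector whose coordinate $k$ is $-2^{-k}$ if $k$ is of the form $(i,j,t_i(j))$, and $0$ otherwise. One such vector is below another exactly when the first sequence extends the second. Directed sets of these vectors are therefore finite chains. So the set of all of them is order-complete and has no efficient point.

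## 5 The set criterion under weaker continuity

In [6], Theorem 6.4 is derived from the closedness of level sets. We show that this more general route needs much more than dependent choice.

For transfinite sequences, $s\subseteq t$ means that $t$ extends $s$. The topology in the next lemma is the coarse wedge topology, whose compactness is well known under the axiom of choice [15]. A linear order will replace choice, as it does in Morillon's compactness theorems [14].

**Lemma 5.1** *Let $W$ be linearly ordered. Let $T$ be a nonempty set of transfinite sequences in $W$ that is closed under initial segments and under unions of chains. Then $T$ carries a compact Hausdorff topology in which every set $T_s\doteq\{t\in T:s\subseteq t\}$, $s\in T$, is closed.*

*Proof* Take the topology generated by the sets $T_s$ and $T\setminus T_s$, where $s$ has successor length. Every sequence is the union of its initial segments of successor length. Hence the topology is Hausdorff and all $T_s$ are closed.

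Suppose that an open cover $\mathcal U$ has no finite subcover. Call $s$ *bad* if $T_s$ is not covered by finitely many members of $\mathcal U$. Let $t\in T$ be such that all its initial segments of length zero or of successor length are bad. We claim that the set of bad one-term extensions of $t$ is finite and nonempty.

There is $U\in\mathcal U$ with
$$t\in T_s\setminus(T_{s_1}\cup\dots\cup T_{s_k})\subseteq U,$$
where $s\subseteq t$ is empty or of successor length, and no $s_i$ is an initial segment of $t$. If $s_i$ and $t$ take different values at some $\xi$, we lengthen $s$ to contain $t|(\xi+1)$ and discard $s_i$. Each remaining $s_i$ properly extends $t$, and we shorten it to a one-term extension of $t$. Both operations preserve the displayed formula.

Since $s$ is bad, some remaining $s_i$ is bad. Any one-term extension $u$ of $t$ other than the $s_i$ satisfies $T_u\subseteq U$, so it is not bad. This proves the claim.

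Now start from the empty sequence, which is bad. At successor steps pass to the bad one-term extension with least last term, and at limit steps take unions. This defines an injection of all ordinals into the set $T$, which is impossible. □

**Theorem 5.2** *Suppose that $K\cup(-K)\neq Y$. The following assertions are equivalent:*

(a) *$\mathrm{WO}(\mathbb R)$ and $\mathrm{DC}_{\mathfrak c}(\wp(\mathbb R))$ hold;*

(b) *every nonempty order-totally-complete family in $(\wp_0(Y),\preccurlyeq^l)$ has an efficient member;*

(c) *every decreasingly lower bounded map from a compact space into $\wp_0(Y)$ has an $l$-solution;*

(d) *every level-closed map from a compact space into $\wp_0(Y)$ has an $l$-solution.*

*Proof* (a) ⟹ (b): Write $Y=\{y_\xi:\xi<\mathfrak c\}$, and let $\mathcal F$ be the family. It injects into $\wp(\mathbb R)$. So we can choose successively, for $\xi<\mathfrak c$, a lower bound $A_\xi\in\mathcal F$ of the chain $\{A_\eta:\eta<\xi\}$, with $y_\xi\in A_\xi+K$ whenever some such lower bound has this property.

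Let $A\in\mathcal F$ be a lower bound of all the $A_\xi$. If $A'\in\mathcal F$, $A'\preccurlyeq^lA$ and $y_\xi\in A'$, then $y_\xi\in A_\xi+K\subseteq A+K$. Thus $A\preccurlyeq^lA'$, and $A$ is efficient.

(b) ⟹ (c) follows from Lemma 2.1, and (c) ⟹ (d) is immediate.

(d) ⟹ (a): Let $T$ be as in Lemma 5.1. Suppose that there are a set $M$ that injects into $\mathbb R$ and a map $\sigma:T\to\wp(M)$ with
$$\sigma(s)\subseteq\sigma(t)\iff s\subseteq t. \tag{8}$$
Regard $M$ as a subset of $]0,1]$, fix $v\notin K\cup(-K)$, and put $F(t)=(\{0\}\cup\sigma(t))v$. By Lemma 2.3(a), the level sets of $F$ are the sets $T_s$. Hence (d) gives a sequence that has no proper extension in $T$. We use this observation twice.

First, let $T$ consist of all injective transfinite sequences of reals. It is a set by Hartogs' theorem. Let $\sigma(t)$ be the set of triples $(a,b,i)$ such that $a$ occurs in $t$, $b\in\mathbb R$, and $i$ is $1$ or $0$ according as $b$ does or does not occur before $a$ in $t$. Clearly $s\subseteq t$ implies $\sigma(s)\subseteq\sigma(t)$. Conversely, if $\sigma(s)\subseteq\sigma(t)$, then every term of $s$ occurs in $t$ with the same set of predecessors, so $s\subseteq t$. Thus (8) holds. A maximal injective sequence enumerates $\mathbb R$, and $\mathrm{WO}(\mathbb R)$ follows.

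Second, order $W=\wp(\mathbb R)$ lexicographically by means of a well-ordering of $\mathbb R$. Suppose that no sequence of length $\mathfrak c$ follows a given rule $N$ on $W^{<\mathfrak c}$. The set $T$ of sequences that follow $N$ then satisfies the hypotheses of Lemma 5.1, and each of its members has a proper extension in $T$. Let $\sigma(t)$ be the set of triples $(\xi,b,i)$ such that $\xi$ is in the domain of $t$, $b\in\mathbb R$, and $i$ is $1$ or $0$ according as $b\in t(\xi)$ or not. Then (8) holds, and $\mathfrak c\times\mathbb R\times\{0,1\}$ injects into $\mathbb R$. This contradicts the observation above. □

Order-lower semicontinuity lies between the hypotheses of Theorems 4.4(b) and 5.2(d). It amounts to the stronger of the two hypotheses in [6, Theorem 5.1], namely that $\{x:F(x)\preccurlyeq^lB\}$ is closed for every $B\in\wp_0(Y)$. Here we obtain two bounds, but not an equivalence.

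**Theorem 5.3** *Suppose that $K\cup(-K)\neq Y$. Each of the following assertions implies the next:*

(a) *$\mathrm{WO}(\mathbb R)$;*

(b) *every order-lower semicontinuous map from a compact space into $\wp_0(Y)$ has an $l$-solution;*

(c) *$\mathrm{DC}_{\omega_1}(\mathbb R)$.*

*Proof* (a) ⟹ (b): Start with $\Gamma=\emptyset$ and run through a well-ordering of $Y$, adding a point to $\Gamma$ whenever $Z(\Gamma)$ remains nonempty. Compactness keeps $Z(\Gamma)$ nonempty at limit steps. The final set $\Gamma$ is maximal with $Z(\Gamma)\neq\emptyset$. Hence $G(x)=\Gamma$ for all $x\in Z(\Gamma)$, and every such $x$ is an $l$-solution.

(b) ⟹ (c): Suppose that no sequence of length $\omega_1$ follows a given rule $N$ on $\mathbb R^{<\omega_1}$. Let $T$ be the set of sequences that follow $N$, with the compact topology of Lemma 5.1.

A well-ordering of a subset of $\mathbb N$, together with an element of $\mathbb R^{\mathbb N}$, determines a member of $\mathbb R^{<\omega_1}$, and every member arises in this way. Such pairs can be coded by irrational numbers in $[0,1]$. Sending to the empty sequence every irrational that does not code a member of $T$, we obtain a surjection $\pi:[0,1]\setminus\mathbb Q\to T$. Put
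$$S(t)\doteq(\mathbb Q\cap[0,1])\cup\{r\in[0,1]\setminus\mathbb Q:\ \pi(r)\subseteq t\},\qquad F(t)\doteq S(t)v,$$
where $v\notin K\cup(-K)$.

Each set $\{t:r\in S(t)\}$ equals $T$ or $T_{\pi(r)}$, so $F$ is order-lower semicontinuous by Lemma 2.3(b). Every $t\in T$ has a proper extension $t'\in T$, and $S(t)\subsetneq S(t')$ because $\pi$ is onto. Thus $F$ has no $l$-solution, contrary to (b). □

In Solovay's model, therefore, every upper $\mathbb R^2_+$-semicontinuous map from a compact space into $\wp_0(\mathbb R^2)$ has an $l$-solution, while some order-lower semicontinuous one has none. We do not know whether (b) implies (a) in Theorem 5.3.
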